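# Learning Single Index Models with One Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai and Sastry proved that Single Index Models (SIMs) with an unknown nondecreasing Lipschitz mean function can be learned in polynomial time, by a hypothesis that is itself a SIM. We give a short proof of their theorem. We append the inverse of the mean function to the weight vector and run one Perceptron on the longer vector. Every iterate defines a SIM, and two Perceptron-style lemmas bound its expected true error directly. The proof uses no isotonic regression, no empirical-process bound and no uniform convergence. The sample size is independent of the dimension and is asymptotically smaller than in the original proof.

## 1 Introduction

Suppose a lender wants to estimate the probability that an applicant with attributes $x\in\mathbb R^n$ will repay a loan. The lender believes that this probability rises with some linear score, so that $\mathbb E[y|x]=u(w\cdot x)$ for a *direction* $w$ and a nondecreasing *mean function* $u$. Three versions of the problem explain our approach.

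1. **Known $u$.** One can predict $p=u(w^t\cdot x)$ and make the Perceptron update $w^{t+1}=w^t+(y-p)x$.

2. **Unknown $u$, no noise.** If $u$ has an inverse $v$, then $y=u(w\cdot x)$ can be written $w\cdot x-v(y)=0$. This equation is linear in the pair $(w,v)$.

3. **Unknown $u$, noisy labels.** This is the SIM problem, solved by the main theorem of Kalai and Sastry [9].

We solve the third problem by applying the update from the first to the pair from the second. The learner keeps a guess $(w^t,v^t)$ and predicts the first $p$ at which $v^t(p)$ reaches $w^t\cdot x$. This prediction is nondecreasing in $w^t\cdot x$ *even when $v^t$ is not monotone*, so monotonicity never has to be enforced. Each prediction is made before its example is used for training, so there is no training error to transfer to the distribution.

**Related work.** The earlier proofs that we know refit the mean function to a sample in each round, and must then show that the fit generalizes. Kalai and Sastry [9] use two optimality properties of isotonic regression, a martingale maximal inequality and a VC bound. Kakade, Kalai, Kanade and Shamir [8] use the optimality conditions of Lipschitz isotonic regression and covering numbers. Hu, Tian and Yang [6] give the cleanest earlier analysis we know, a regret argument at the level of the distribution. It still needs those optimality conditions, and it needs Rademacher bounds to handle finite samples. Our proof has neither the fitting step nor the generalization step.

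Gollakota et al. [3] learn SIMs through calibrated multiaccuracy [4], but their hypothesis is not a SIM. Bateni et al. [1] obtain stronger, agnostic guarantees with one SIM, but do not claim polynomial time in general.

Our ingredients are known. The algorithm is an instance of the defensive forecasting of Vovk, Takemura and Shafer [14] (see also [12]), and Lemma 2 is their argument. Interpolation on a grid is used for calibration by Kakade and Foster [7], and by Lu, Noarov and Roth [10], who also predict with a smallest root. Learning a direction and thresholds in one Perceptron is the idea of Crammer and Singer's PRank [2]. Extending and inverting $u$ in Lemma 1 comes from [9], and the quantity bounded there is an interpolated form of the "omnigap" of [6]. Our contribution is to observe that, with suitable features, the defensive forecast is itself a SIM, and that this yields the whole theorem.

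### 1.1 Formal results

Let $\mathbb B_n$ be the Euclidean unit ball. Examples are drawn independently from a distribution $D$ on $\mathbb B_n\times[0,1]$. We call $D$ a *$G$-Lipschitz SIM* if
$$f(x):=\mathbb E[y|x]=u(w\cdot x)$$
for some $w\in\mathbb B_n$ and some nondecreasing $G$-Lipschitz $u:[-1,1]\to[0,1]$. This includes the noiseless case $y=u(w\cdot x)$. As in [9], the learner is given $G$, and we may assume $G\ge1$. Define
$$\operatorname{err}(h)=\mathbb E_D\big[(h(x)-y)^2\big],\qquad \varepsilon(h)=\mathbb E_D\big[(h(x)-f(x))^2\big]=\operatorname{err}(h)-\operatorname{err}(f).$$

Our algorithm, LINKTRON, has one integer parameter $k\ge1$. Its hypotheses are accurate on average.

**Theorem 1** *If $D$ is a $G$-Lipschitz SIM and $T=k^3$, then the hypotheses of* LINKTRON *satisfy*
$$\frac1T\sum_{t=1}^T\mathbb E[\varepsilon(h^t)]\le\frac{8G}{k}.$$

Repetition then gives the main theorem of [9], which is also numbered 2 there.

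**Theorem 2** *There is an algorithm that, given $\epsilon,\delta\in(0,1)$ and examples from a $G$-Lipschitz SIM, runs in time $\mathrm{poly}(n,G,1/\epsilon,\log(1/\delta))$ and outputs $h(x)=\hat u(\hat w\cdot x)$, with $\hat u:\mathbb R\to[0,1]$ nondecreasing, such that $\varepsilon(h)\le\epsilon$ with probability at least $1-\delta$. It uses $O(G^3\epsilon^{-3}\log(2/\delta))$ examples.*

The proof in [9] uses on the order of $G^4\epsilon^{-3}\log^2(2G/\epsilon)\log(2/\delta)$ examples. Our algorithm differs from theirs, and we make no new claim about the Isotron itself.

### 1.2 Algorithms

For $p\in[0,1]$, define $\phi(p)\in\mathbb R^{k+1}$ by
$$\phi_j(p)=\max\{0,\,1-|kp-j|\},\qquad j=0,\dots,k.$$
This probability vector describes unbiased rounding of $p$ to a neighboring multiple of $1/k$. That is, if $q=j/k$ with probability $\phi_j(p)$, then $\mathbb E[q]=p$ and $|q-p|\le1/k$.

For $\theta\in\mathbb R^{k+1}$ and $z\in\mathbb R$, let
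$$v_\theta(p)=\theta\cdot\phi(p),\qquad u_\theta(z)=\min\Big(\{p\in[0,1]: v_\theta(p)\ge z\}\cup\{1\}\Big).$$
The function $v_\theta$ linearly interpolates the points $(j/k,\theta_j)$. Hence the minimum exists, and a left-to-right scan finds it in $O(k)$ steps.

**Observation 1** *For every $\theta$, the function $u_\theta$ is nondecreasing. Moreover, if $p=u_\theta(z)$, then $(y-p)(z-v_\theta(p))\le0$ for all $y\in[0,1]$.*

**Proof:** Raising $z$ shrinks the set being minimized over, which gives the first claim. If $v_\theta(p)<z$, then $p=1\ge y$. If $v_\theta(p)>z$, then $p=0\le y$, since otherwise a slightly smaller $p$ would lie in the set. If $v_\theta(p)=z$, the product is zero. ■

> **LINKTRON**
>
> Input: $k\ge1$ and examples $(x_1,y_1),\dots,(x_T,y_T)$
>
> $w^1:=0\in\mathbb R^n,\quad\theta^1:=0\in\mathbb R^{k+1}$
>
> For $t:=1,\dots,T$:
> $$p_t:=h^t(x_t),\quad\text{where } h^t(x)=u_{\theta^t}(w^t\cdot x),$$
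> $$w^{t+1}:=w^t+(y_t-p_t)\,x_t,\qquad \theta^{t+1}:=\theta^t-(y_t-p_t)\,\phi(p_t).$$

## 2 Analysis

Write $W^t=(w^t,\theta^t)$ and $X_t=(x_t,-\phi(p_t))$. Then $\|X_t\|^2\le2$, and the update is
$$W^{t+1}=W^t+(y_t-p_t)X_t.$$
We show that error pushes $W^t$ along a fixed vector, while the length of $W^t$ grows slowly.

**Lemma 1** *If $D$ is a $G$-Lipschitz SIM, there is a fixed vector $W$ with $\|W\|^2\le9k$ such that, for all $t$,*
$$\mathbb E\big[(y_t-p_t)\,X_t\cdot W\big]\ge\frac{\mathbb E[\varepsilon(h^t)]}{G}-\frac3k.$$

**Proof:** Extend $u$ continuously to $[-2,2]$ with slope $G$ outside $[-1,1]$. Since $G\ge1$, we have $u(-2)\le0$ and $u(2)\ge1$. So for each $q\in[0,1]$ we can fix $v(q)\in[-2,2]$ with $u(v(q))=q$. Let $\theta_j=v(j/k)$ and $W=(w,\theta)$. Then $\|W\|^2\le1+4(k+1)\le9k$.

Fix $z\in[-1,1]$ and $p\in[0,1]$, and let $q$ be the unbiased rounding of $p$. Since $v_\theta(p)=\mathbb E_q[v(q)]$,
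$$
\begin{aligned}
(u(z)-p)(z-v_\theta(p))&=\mathbb E_q\big[(u(z)-p)(z-v(q))\big]\\
&\ge\mathbb E_q\big[(u(z)-q)(z-v(q))\big]-3/k&&(1)\\
&\ge\mathbb E_q\big[(u(z)-q)^2\big]/G-3/k&&(2)\\
&\ge(u(z)-p)^2/G-3/k.&&(3)
\end{aligned}
$$
Step (1) uses $|q-p|\le1/k$ and $|z-v(q)|\le3$. Step (2) is the inequality $(u(z)-u(z'))(z-z')\ge(u(z)-u(z'))^2/G$, valid for nondecreasing $G$-Lipschitz $u$, at $z'=v(q)$. Step (3) is Jensen's inequality.

Now condition on $x_t$ and the first $t-1$ examples, and put $z=w\cdot x_t$. This fixes $p_t$, and $y_t$ has conditional mean $u(z)$. So $(y_t-p_t)X_t\cdot W$ has conditional mean
$$(u(z)-p_t)(z-v_\theta(p_t))\ge\big(f(x_t)-h^t(x_t)\big)^2/G-3/k.$$
Since $x_t$ is independent of $h^t$, the square on the right has expectation $\mathbb E[\varepsilon(h^t)]$. ■

**Lemma 2** *For all $t$, $\|W^{t+1}\|^2\le\|W^t\|^2+2$.*

**Proof:** Expanding the square,
$$\|W^{t+1}\|^2-\|W^t\|^2=2(y_t-p_t)\big(w^t\cdot x_t-v_{\theta^t}(p_t)\big)+(y_t-p_t)^2\|X_t\|^2.$$
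The first term is at most $0$ by Observation 1, and the second is at most $2$. ■

**Proof of Theorem 1:** By Cauchy–Schwarz and Lemma 2,
$$\sum_{t=1}^T(y_t-p_t)X_t\cdot W=W^{T+1}\cdot W\le\sqrt{2T}\,\sqrt{9k}.\qquad(4)$$
Take expectations, apply Lemma 1 and multiply by $G/T$. With $T=k^3$ this gives
$$\frac1T\sum_{t=1}^T\mathbb E[\varepsilon(h^t)]\le G\left(\frac3k+\sqrt{\frac{18k}{T}}\right)\le\frac{8G}k.\qquad■$$

It remains to amplify the confidence, which we do in the usual way, as in [9].

**Proof of Theorem 2:** Let $k=\lceil32G/\epsilon\rceil$ and $T=k^3$. Run LINKTRON and keep $h^t$ for a uniformly random $t\le T$. By Theorem 1, this candidate has expected $\varepsilon$ at most $\epsilon/4$. By Markov's inequality, it has $\varepsilon\le\epsilon/2$ with probability at least $1/2$. Generate $r=\lceil\log_2(2/\delta)\rceil$ candidates independently. With probability at least $1-\delta/2$, one of them has $\varepsilon\le\epsilon/2$.

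Output the candidate with the least mean squared error on $M=\lceil8\epsilon^{-2}\ln(4r/\delta)\rceil$ new examples. Hoeffding's inequality [5] says that an average of $M$ independent $[0,1]$-valued variables is more than $s$ from its mean with probability at most $2e^{-2Ms^2}$. Hence, with probability at least $1-\delta/2$, all $r$ estimates of $\operatorname{err}$ are accurate to within $\epsilon/4$. Since $\operatorname{err}$ and $\varepsilon$ differ by a constant, the two events together give $\varepsilon(h)\le\epsilon/2+2(\epsilon/4)=\epsilon$.

The output has the required form by Observation 1. The procedure uses $rT+M=O(G^3\epsilon^{-3}\log(2/\delta))$ examples and $O(r(T+M)(n+k))$ arithmetic operations. ■

## 3 Kernelization

Since $w^t=\sum_{s<t}(y_s-p_s)x_s$, the algorithm needs only inner products between examples. For a positive semidefinite kernel $K$ with $K(x,x)\le1$, use
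$$h^t(x)=u_{\theta^t}\Big(\sum_{s<t}(y_s-p_s)K(x_s,x)\Big)$$
and update $\theta^t$ as before. The error analysis never uses the dimension, so the same sample bound holds for SIMs in the feature space of $K$.

## 4 Conclusions and future work

Once the inverse mean function is made part of the weight vector, the learnability of SIMs follows from the Perceptron argument. The argument is also online. Suppose the $x_t$ are chosen adaptively, and $y_t$ has mean $f(x_t)$ given $x_t$ and the past. The same proof then gives $\frac1T\sum_t\mathbb E[(p_t-f(x_t))^2]\le8G/k$.

Kalai and Sastry asked for an online counterpart of their algorithm, and this supplies one for labels that follow a SIM. For arbitrary labels, online learnability is known nonconstructively [13]. It would be interesting to know what an equally simple algorithm can guarantee there.

## References

[1] Bateni, M., Hadizadeh, Z., Hajiaghayi, M., JafariRaviz, M., & Taherijam, S. (2026). Omniprediction with the minimum number of linear scores. arXiv:2611.30625.

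[2] Crammer, K., & Singer, Y. (2001). Pranking with ranking. *NIPS*, 641–647.

[3] Gollakota, A., Gopalan, P., Klivans, A., & Stavropoulos, K. (2023). Agnostically learning single-index models using omnipredictors. arXiv:2306.10615.

[4] Gopalan, P., Hu, L., Kim, M., Reingold, O., & Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. *ITCS*.

[5] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

[6] Hu, L., Tian, K., & Yang, C. (2025). Omnipredicting single-index models with multi-index models. *STOC*. arXiv:2411.13083.

[7] Kakade, S., & Foster, D. (2004). Deterministic calibration and Nash equilibrium. *COLT*.

[8] Kakade, S., Kalai, A., Kanade, V., & Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*. arXiv:1104.2018.

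[9] Kalai, A., & Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. *COLT*.

[10] Lu, J., Noarov, G., & Roth, A. (2026). Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305.

[11] Okoroafor, P., Kleinberg, R., & Kim, M. (2025). Near-optimal algorithms for omniprediction. *FOCS*.

[12] Perdomo, J., & Recht, B. (2025). In defense of defensive forecasting. arXiv:2506.11848.

[13] Rakhlin, A., Sridharan, K., & Tewari, A. (2015). Online learning via sequential complexities. *JMLR* 16. arXiv:1006.1138.

[14] Vovk, V., Takemura, A., & Shafer, G. (2005). Defensive forecasting. *AISTATS*.

[15] Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Three refinements

The following modifications are independent of one another, and Section 2 uses none of them.

**Finite precision.** It suffices to keep $O(\log(2k))$ bits of each $p_t$. Suppose $h^t(x_t)$ is rounded to $p_t\in[0,1]$ with error at most $k^{-4}/100$. Since $\|w^t\|\le T$ and $\|\theta^t\|_1\le T$, the map $p\mapsto(y_t-p)(w^t\cdot x_t-v_{\theta^t}(p))$ has Lipschitz constant at most $(k+2)T\le3k^4$. So Lemma 2 holds with $2.06$ in place of $2$. The squared error in Lemma 1 changes by at most $0.02/k$. Theorem 1 still holds, because $3+3\sqrt{2.06}+0.02<8$. On finite-precision inputs, the running time is therefore polynomial in bit operations as well.

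**A Lipschitz hypothesis.** We can also ensure, as in [8], that $\|\hat w\|\le1$ and that $\hat u$ is $G$-Lipschitz. The closed convex set
$$C=\{(w',\theta'):\ \|w'\|\le1,\ \ \theta'_{j+1}-\theta'_j\ge1/(Gk)\text{ for }0\le j<k\}$$
contains $W$. At each of its points $v_{\theta'}$ has slope at least $1/G$, so $u_{\theta'}$ is $G$-Lipschitz. The Euclidean projection $\Pi$ onto $C$ amounts to projecting $w'$ onto the ball and running isotonic regression on the $k+1$ numbers $\theta'_j-j/(Gk)$.

Following [15], let $W^1=\Pi(0)$ and $W^{t+1}=\Pi(W^t+\eta(y_t-p_t)X_t)$. Projection does not increase the distance to $W$, so Observation 1 gives
$$\|W^{t+1}-W\|^2\le\|W^t-W\|^2-2\eta(y_t-p_t)X_t\cdot W+2\eta^2.$$
Summing with $\eta=\sqrt{9k/(2T)}$ yields $\sum_t(y_t-p_t)X_t\cdot W\le\sqrt{18kT}$. This is the bound in (4), and the rest of the proof is unchanged.

**Fewer examples.** The classical Faber–Schauder expansion reduces the dependence on $\epsilon$ to $\tilde O(\epsilon^{-2})$. This is the rate obtained in [11] for omnipredictors, which need not be SIMs. Let $k=2^L$, and replace $\phi$ by the concatenation of the rounding vectors for the grids of spacing $1,\frac12,\dots,2^{-L}$. Observation 1 still holds, and now $\|X_t\|^2\le L+2$.

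Let $g_\ell$ be the linear interpolant of $v$ on the grid of spacing $2^{-\ell}$. Let block $0$ of $\theta$ list the grid values of $g_0$, and let block $\ell\ge1$ list those of $g_\ell-g_{\ell-1}$. Then $v_\theta=g_L$, so (1)–(3) are unchanged.

Block $0$ has squared norm at most $8$. Block $\ell\ge1$ vanishes on the previous grid. Since $v$ is increasing, its entry at the midpoint of a previous cell $[a,b]$ has absolute value at most $(v(b)-v(a))/2$. These bounds sum to at most $2$, so the block has squared norm at most $4$. Hence $\|W\|^2\le4L+9$, and the right side of (4) becomes $\sqrt{(L+2)(4L+9)T}\le(2L+5)\sqrt T$.

Taking $T=k^2$ gives average expected error at most $G(2L+8)/k$. Theorem 2 therefore holds with $O\big(G^2\epsilon^{-2}\log^2(2G/\epsilon)\log(2/\delta)\big)$ examples.
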